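# The Price of Replacing Optimism by a Bonus in Least Square Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Square Policy Distillation (LSPD; Li et al., 2026) has logarithmic reverse-KL regret in its optimistic form, while its practical form replaces optimism by an entropy bonus. We determine the worst-case cost of this replacement for every bonus that is a fixed bounded function of the next-token distribution. We consider exact updates over a finite realizable class, with full replay and noisy teacher log-probabilities. There are $K$ rollouts of length $T\le K$, hence $n=KT$ tokens, from a vocabulary of size $A$. Token probabilities are at least $e^{-B}$, where $3\log(An)\le B\le n^{1/5}$.

Up to factors polynomial in $T$, $B$, the eluder complexity and the logarithm of the class size, the best regret attainable with a bonus equals the value of an explicit linear program. For Shannon entropy this value is $\sqrt n$, the same as with no bonus. No bonus improves on $\min\{\sqrt n,(An)^{1/3}\}$, and the Tsallis entropy of order $1/2$ attains this rate. For fixed $A$, order $\gamma\in(0,1)$ has regret exponent $\max\{1-\gamma,1/2\}/(2-\gamma)$. The lower bounds hold under every adaptive schedule of nonnegative bonus weights, on classes of $O(\log n)$ policies where optimistic LSPD has regret polynomial in $B$.

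## 1 Introduction

On-policy distillation trains a student on its own responses, using the teacher's log-probabilities of the sampled tokens. Li et al. (2026) treat this as KL-regularized reinforcement learning. Their theoretical algorithm fits the teacher's scores by least squares, takes the largest plausible score for each token separately, and renormalizes. Its regret is logarithmic in the number of rollouts.

A separate optimization for each token is impractical. Their implemented algorithm therefore minimizes a single objective: the squared error minus a multiple of the student's entropy at stored prefixes. Their theorem does not cover this objective. It is natural to ask whether the guarantee can be extended to it, perhaps with a better weight schedule or a better bonus.

We show that it cannot, and we identify what each bonus achieves. Under the assumptions of Section 3, we make three contributions.

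- **A characterization for every bonus.** To each bounded function $\phi$ of the next-token distribution we attach a linear program with value $\Gamma_\phi$. Every rule that trades squared error against the stored bonus has worst-case regret $\Omega(\Gamma_\phi/B^2)$. A constrained rule, and the penalized objective with a tuned constant weight, both attain $\Gamma_\phi$ up to polynomial factors in the response length and the complexity parameters.
- **Entropy does not provide optimism.** Shannon entropy has $\Gamma_\phi\gtrsim\sqrt n/B$, while plain least squares already has regret of order $\sqrt n$ up to complexity factors. With $B=3\log(An)$, optimistic LSPD has polylogarithmic regret on the same hard instance.
- **An optimal bonus.** Up to a factor $O(B^2)$, the minimum of $\Gamma_\phi$ over all bonuses is $\min\{\sqrt n,(An)^{1/3}\}$, and $\phi(p)=\sum_y\sqrt{p(y)}$ attains it. We also find the exponent of every Tsallis entropy of order in $(0,1)$.

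## 2 Related Works

**Theory of On-Policy Distillation.** The closest work is Li et al. (2026), whose feedback model, least-squares inequality and eluder argument we use. Their analysis adapts Zhao et al. (2025) and rests on the eluder dimension of Russo and Van Roy (2013). Di et al. (2026) also obtain logarithmic regret through optimism, with several teachers. Liu, Wei and Zimmert (2026) point out that feedback on student-chosen actions can leave the teacher's preferences unobserved, and prove a lower bound that grows with the minimum of the action count, the class size and the likelihood ratio. They also show that common refitting objectives can fail under misspecification. Our hard classes are realizable, have logarithmic size, and are easy for an optimistic learner.

**Greedy and Bonus-Driven Exploration.** Wang, Hong and Wang (2026) prove polylogarithmic regret for greedy sampling in KL-regularized contextual bandits, with a factor exponential in the range of the log-ratios. We study the regime in which that factor is polynomial in $n$. Slivkins, Xu and Zuo (2025) characterize when greedy least squares fails in unregularized structured bandits, and we borrow their term *decoy*. Biasing an estimator to make it explore goes back to Kumar and Becker (1982), and Xie et al. (2025) use this idea for language models.

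The Tsallis entropy of order $1/2$ is known to be an optimal regularizer for multi-armed bandits (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021), where it gives square-root regret with importance-weighted losses. Our program compares regret with information in the spirit of Graves and Lai (1997) and Foster et al. (2021), but it measures an update rule rather than a model class. We know of no earlier matching bounds for the entropy-regularized LSPD objective or for general bonuses in distillation.

## 3 Preliminaries

In round $k=1,\dots,K$, the learner chooses a policy $\pi_k$. A query $\mathbf q_k\sim\mathcal D$ is drawn, and $\pi_k$ generates $T$ tokens from a vocabulary of size $A\ge2$. At the prefix $x_{k,t}=(\mathbf q_k,\mathbf y_{k,<t})$, the learner observes
$$\ell_{k,t}=\log\pi^*(y_{k,t}|x_{k,t})+\xi_{k,t}.$$
The noise is centered and $1$-sub-Gaussian given the past and the sampled token. Write
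$$R_k=\mathbb E_{\mathbf q}D_{\rm KL}\big(\pi_k(\cdot|\mathbf q)\,\|\,\pi^*(\cdot|\mathbf q)\big),\qquad \mathrm{Regret}(K)=\sum_{k\le K}R_k,\qquad n=KT.$$
The symbols $c,C,\lesssim,\asymp$ refer to absolute constants.

**Assumption 1 (Realizability and range).** The target $\pi^*$ belongs to a known class $\Pi$ of $N$ policies. All their next-token distributions lie in $\mathcal P=\{p:\min_yp(y)\ge\rho\}$, where $\rho=e^{-B}$. Moreover, $K\ge T$, $3\log(An)\le B\le n^{1/5}$, and $n$ exceeds an absolute constant.

Assumption 1 is in force throughout. It implies the bounded log-ratio assumption of Li et al. with the uniform reference policy, which is the reference that corresponds to entropy regularization.

**Complexity.** We use their rollout-batched eluder complexity with $\lambda=1$:
$$U_k(x,y)^2=\max_{\pi,\pi'\in\Pi}\frac{\log^2\frac{\pi(y|x)}{\pi'(y|x)}}{1+\sum_{i\le k,t}\log^2\frac{\pi(y_{i,t}|x_{i,t})}{\pi'(y_{i,t}|x_{i,t})}},\qquad d_E=\sup\sum_{k,t}\min\{1,U_{k-1}(x_{k,t},y_{k,t})^2\}.$$
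The supremum is over sequences of $K$ rollouts. For a failure probability $\delta$, set
$$\iota=\log(20NK/\delta),\qquad W=(B^2+\iota)(1+d_E)\,\iota.$$
Li et al. (2026, Appendix C) prove that optimistic LSPD has regret $O(W)$ with probability at least $1-\delta$.

## 4 Methodology and Analysis

### 4.1 Bonus-Guided Updates

A *bonus* is any bounded function $\phi:\mathcal P\to\mathbb R$. It may depend on $K,T,A,B$, and it need not be symmetric, concave or continuous. Define the stored loss and the stored bonus by
$$L_k(\pi)=\sum_{i\le k,t}\big(\log\pi(y_{i,t}|x_{i,t})-\ell_{i,t}\big)^2,\qquad G_k(\pi)=\sum_{i\le k,t}\phi\big(\pi(\cdot|x_{i,t})\big).$$

**Definition 1.** A policy $\pi$ is *dominated* after round $k$ if some $\pi'\in\Pi$ has $L_k(\pi')<L_k(\pi)$ and $G_k(\pi')\ge G_k(\pi)$. A possibly randomized learner is *$\phi$-guided* if it plays members of $\Pi$ and never chooses a dominated $\pi_{k+1}$.

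The first example is the **penalized rule**
$$\pi_{k+1}\in\arg\min_{\pi\in\Pi}\ L_k(\pi)-\alpha_kG_k(\pi),\tag{1}$$
where $\alpha_k\ge0$ may depend on the data in any way. With Shannon entropy, (1) is exact minimization of the practical LSPD objective over the full replay buffer.

The second example is the **constrained rule**
$$\pi_{k+1}\in\arg\max_{\pi\in\mathcal C_k}G_k(\pi),\qquad \mathcal C_k=\{\pi\in\Pi:L_k(\pi)\le\min\nolimits_\Pi L_k+4\iota\},\tag{2}$$
with ties broken by smallest loss.

### 4.2 The Price of a Bonus

For a student–teacher pair $(p,p^*)\in\mathcal P^2$, put $\Delta=\log(p/p^*)$ and
$$\kappa=\sum_yp(y)\Delta(y),\qquad v=\sum_yp(y)\Delta(y)^2,\qquad D=\phi(p)-\phi(p^*).$$
These are the regret at a prefix, the rate at which sampled tokens expose the error, and the student's advantage in bonus.

**Definition 2.** The *price* of $\phi$ is
$$\Gamma_\phi=n\cdot\sup\big\{\mathbb E_\nu\kappa:\ \mathbb E_\nu v\le1/n,\ \ \mathbb E_\nu D\ge0\big\},\tag{3}$$
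where $\nu$ ranges over finitely supported distributions on $\mathcal P^2$.

Thus $\Gamma_\phi$ is the largest regret of a student that is hard to detect from $n$ tokens and whose bonus is at least the teacher's.

Here is the intuition for why it is always large. A student that nearly omits a token of teacher probability $\varepsilon$ has $\kappa\approx\varepsilon$ but only $v\approx\varepsilon^2$. The bonus may penalize the omission. Now connect the two distributions by $1/\varepsilon$ small steps, and let the student be one step ahead of the teacher at $1/\varepsilon$ other prefixes. The bonus differences telescope to zero for every $\phi$, and the extra steps have total $v\approx\varepsilon^2$. Per prefix, the regret is $\varepsilon^2$ and the squared error is $\varepsilon^3$. Taking $\varepsilon=n^{-1/3}$ gives total regret $n^{1/3}$.

## 5 Theoretical Analysis

The proofs are in Appendix A.

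**Theorem 1 (Lower bound).** For every bonus $\phi$, there is an instance with $N=O(\log n)$, $d_E=O(B^5)$ and independent standard Gaussian noise on which every $\phi$-guided learner satisfies, with probability at least $1/2$,
$$\mathrm{Regret}(K)\gtrsim\Gamma_\phi/B^2.$$
The same holds with Rademacher noise. In that case it also holds if $L_k$ uses the Huber penalty of Li et al., which equals the square on $[-5,5]$.

**Theorem 2 (Upper bounds).** For every bonus and every instance, each of the following holds with probability at least $1-\delta$.

(a) Any learner with $\pi_{k+1}\in\mathcal C_k$ for all $k\ge0$, including plain least squares, has $\mathrm{Regret}(K)\lesssim\sqrt{nW}$.

(b) Rule (2) has $\mathrm{Regret}(K)\lesssim\Gamma_\phi\,TW\log(eK)$. If $\Gamma_\phi BT\log(eK)\le c\sqrt n$, the factor $T$ can be removed.

(c) Given $\Lambda\ge T+B+d_E+\iota$, rule (1) with a constant weight that depends only on $(\phi,n,\Lambda)$ has $\mathrm{Regret}(K)\lesssim\Lambda^{11}\Gamma_\phi$.

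**Theorem 3 (Value of the program).**

(a) Every bonus satisfies $B^{-2}\min\{\sqrt n,(An)^{1/3}\}\lesssim\Gamma_\phi\le\sqrt n$.

(b) Let $\phi(p)=\sum_yp(y)^\gamma$ with $\gamma\in(0,1)$. There is $c_\gamma>0$, depending only on $\gamma$, such that
$$c_\gamma n^{e(\gamma)}\le\Gamma_\phi\le1+\frac4\gamma(An)^{e(\gamma)},\qquad e(\gamma)=\frac{\max\{1-\gamma,1/2\}}{2-\gamma}.$$

(c) Shannon entropy, the log barrier $\sum_y\log p(y)$ and the zero bonus all satisfy $\Gamma_\phi\gtrsim\sqrt n/B$.

Fix $\delta=1/4$ and $\Lambda\ge T+CB^5$, and consider all instances with $T+B+d_E+\iota\le\Lambda$. The three theorems give the best worst-case regret of $\phi$-guided learners, up to powers of $\Lambda$:

| Bonus | Regret |
|---|---|
| None, Shannon entropy, or log barrier | $\sqrt n$ |
| Tsallis, order $\gamma\in[1/2,1)$, fixed $A$ | $n^{1/(4-2\gamma)}$ |
| Tsallis, order $\gamma\in(0,1/2]$, fixed $A$ | $n^{(1-\gamma)/(2-\gamma)}$ |
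| Best of all bonuses, attained at $\gamma=1/2$ | $\min\{\sqrt n,(An)^{1/3}\}$ |

Optimistic LSPD has regret $O(\Lambda^4)$ on all these instances.

**Remark 1 (Both endpoints fail).** Shannon entropy and the log barrier are the rescaled limits of the Tsallis family at $\gamma=1$ and $\gamma=0$. The barrier is also what results from summing the pointwise optimistic term of Li et al. over the vocabulary. Neither improves the exponent of plain least squares. When $A\ge\sqrt n$, no bonus does.

**Remark 2 (Response length).** The bound on $d_E$ in Theorem 1 has no factor $T$. For $\gamma=1/2$ and $n\ge CA^2(BT\log(eK))^6$, Theorem 2(b) gives regret $O((AKT)^{1/3}W\log(eK))$. In that range the exponents of $A$, $K$ and $T$ are all sharp. We have not optimized the power of $\Lambda$ in Theorem 2(c).

**Remark 3 (Scope).** These are worst-case statements about exact updates with noisy feedback. They do not cover bonuses that also depend on the prefix, the sampled token or an uncertainty estimate, or whose shape changes between rounds. They do not conflict with the empirical Pass@$k$ gains that Li et al. report.

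## 6 Conclusion

One linear program determines, up to complexity factors, the regret of least-squares distillation with any fixed bonus on the next-token distribution. The logarithmic guarantee of optimistic LSPD extends to none of these bonuses. Changing the bonus can improve the rate from a square root to a cube root, and no further. Whether a loss that also uses the sampled token can recover logarithmic regret with a single fit remains open.

## Appendix A: Theoretical Analysis and Proofs

Write $\Gamma=\Gamma_\phi$ and $\tau=n^{-1/2}$. Assumption 1 gives $T\tau\le1$, $|\Delta|\le B$ and $A\rho B^2\le n^{-2}$.

### A.1 Inequalities at a Fixed Prefix

For a pair $(p,p^*)$, let
$$h^2=\sum_y\big(\sqrt{p(y)}-\sqrt{p^*(y)}\big)^2,\qquad M=\{y:\Delta(y)<-1\},\qquad u=p^*(M).$$

**Lemma 1.**

(i) $h^2\le\kappa\le\sqrt v$ and $v\le9B^2h^2$.

(ii) $\kappa\le v+u$ and $u\le7\sum_M(\sqrt{p^*}-\sqrt p)^2\le7h^2$.

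(iii) For every integer $m\ge1$, there is a path $p^*=p_0,\dots,p_m=p$ in $\mathcal P$ whose steps satisfy $h(p_i,p_{i-1})\le1.6\,h/m$ and $v(p_i,p_{i-1})\le25B^2h^2/m^2$. The values $D(p_i,p_{i-1})$ sum to $D(p,p^*)$.

(iv) For every $p'\in\mathcal P$, $\ h^4\lesssim\sum_yp'(y)\Delta(y)^2+B^4v(p',p^*)$.

*Proof.* (i) The first inequality is standard, and the second is Cauchy–Schwarz. For the third, use $(\sqrt p-\sqrt{p^*})^2=p(1-e^{-\Delta/2})^2$ and $|1-e^{-\Delta/2}|\ge|\Delta|/(2+|\Delta|)$.

(ii) Write $\kappa=\sum p(e^{-\Delta}-1+\Delta)$. A term is at most $p\Delta^2$ outside $M$ and at most $p^*$ on $M$. On $M$ we have $p\le p^*/e$, and $(1-e^{-1/2})^2\ge1/7$.

(iii) Cut the great-circle arc from $\sqrt{p^*}$ to $\sqrt p$ into $m$ equal parts and square the coordinates. The arc has length at most $1.6h$. Its points have the form $a\sqrt p+a'\sqrt{p^*}$ with $a,a'\ge0$ and $a+a'\ge1$, so the path stays in $\mathcal P$. Now apply (i).

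(iv) Let $s=\sum p'\Delta^2$ and $h'=h(p',p^*)\le\sqrt2$. By Cauchy–Schwarz and (i) for the reversed pair,
$$h^2\le-\sum p^*\Delta\le\sqrt s+\sum|p'-p^*|\,|\Delta|\le\sqrt s+h'(\sqrt s+3Bh).$$
Hence $h^2\le5\sqrt s+9B^2h'^2$. Finally, $h'^4\le v(p',p^*)$ by (i). ∎

**Lemma 2 (Homogeneous form).** If $\nu$ is a finitely supported nonnegative measure on $\mathcal P^2$ with $\nu(D)\ge0$, then $\nu(\kappa)\le\Gamma\,\nu(v+1/n)$.

*Proof.* Divide $\nu$ by $\nu(1+nv)$ and put the remaining mass on a pair $(p,p)$. The result is feasible in (3). ∎

### A.2 Proof of Theorem 3

**Part (a).** The upper bound follows from $\mathbb E\kappa\le\sqrt{\mathbb Ev}$. For the lower bound, let
$$m=\lceil\min\{\sqrt n,(An)^{1/3}\}\rceil,\qquad \varepsilon=1/m,\qquad J=\min\{A-1,\lfloor m/4\rfloor\}.$$
Considering $A\le\sqrt n$ and $A>\sqrt n$ separately shows that $m^3\asymp nJ$.

For $0\le j\le J$, let $p^{(j)}$ put mass $\varepsilon$ on each of the tokens $1,\dots,j$, mass $\rho$ on each of $j+1,\dots,A-1$, and the rest on token $A$. The last mass is at least $1/2$. Each pair $(p^{(j-1)},p^{(j)})$ satisfies
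$$\kappa\ge(\sqrt\varepsilon-\sqrt\rho)^2\ge\varepsilon/2,\qquad v\le\rho B^2+4\varepsilon^2\le5\varepsilon^2.\tag{4}$$

Let $\nu$ give unit weight to these $J$ pairs and to the $m$ steps of Lemma 1(iii) for the pair $(p^{(J)},p^{(0)})$, which has $h^2\le2J\varepsilon$. The bonus differences telescope, so $\nu(D)=0$. Moreover,
$$\nu(\kappa)\ge J\varepsilon/2,\qquad \nu(v+1/n)\le55B^2J\varepsilon^2+2m/n\lesssim B^2J\varepsilon^2.$$
Lemma 2 gives $\Gamma\gtrsim m/B^2$.

**Part (b), upper bound.** Let $r=\min\{\gamma,1/2\}$, so that $e(\gamma)=(1-r)/(2-\gamma)$. Put $g=\sum|p^\gamma-(p^*)^\gamma|$. For every token,
$$\big(p^\gamma-(p^*)^\gamma\big)_+\le p^\gamma\min\{1,|\Delta|\}\le(p\Delta^2)^r.$$
Summing over tokens gives $D+g\le2A^{1-r}v^r$. Every feasible $\nu$ therefore has $\mathbb Eg\le2A^{1-r}n^{-r}$. Also,
$$u^\gamma\le\sum_M(p^*)^\gamma\le g/(1-e^{-\gamma})\le2g/\gamma.$$
Let $z=\min\{u,\sqrt v\}$. Lemma 1 gives $\kappa\le v+z$, and Hölder's inequality gives
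$$n\,\mathbb Ez\le n\,(\mathbb Ez^2)^{\frac{1-\gamma}{2-\gamma}}(\mathbb Ez^\gamma)^{\frac1{2-\gamma}}\le\big(4(An)^{1-r}/\gamma\big)^{\frac1{2-\gamma}}.$$
Since $n\,\mathbb Ev\le1$, the bound follows.

**Part (b), lower bound.** Let $p[w]$ put mass $w$ on token $1$, mass $\rho$ on each of $2,\dots,A-1$, and the rest on token $A$. For $\tau\le\varepsilon\le1/4$, the *omission pair* $(p[\rho],p[\varepsilon])$ satisfies (4) and has $D\ge-\varepsilon^\gamma$. The two pairs
$$Q_1=(p[\tfrac14+\tau],p[\tfrac14]),\qquad Q_2=(p[2/n],p[1/n])$$
both have $v\lesssim1/n$.

If $\gamma\ge1/2$, differentiating $\phi(p[w])$ on $[1/4,1/3]$ gives $D(Q_1)\ge c'_\gamma\tau$ for some $c'_\gamma\in(0,1]$. If $\gamma<1/2$, then
$$D(Q_2)\ge(2^\gamma-1)n^{-\gamma}-2\gamma/n\ge c'_\gamma n^{-\gamma},\qquad c'_\gamma=\gamma/2.$$
Give the relevant pair weight $1$. Take $\varepsilon=n^{-e(\gamma)}$, and give the omission pair weight $c'_\gamma n^{-r}\varepsilon^{-\gamma}=c'_\gamma/(n\varepsilon^2)\le1$. Then $\nu(D)\ge0$, $\nu(v+1/n)\lesssim1/n$ and $\nu(\kappa)\ge c'_\gamma/(2n\varepsilon)$. Lemma 2 gives $\Gamma\gtrsim c'_\gamma/\varepsilon$.

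**Part (c).** Take $\varepsilon=\tau$ and give the omission pair weight $c/B$. For Shannon entropy it has $D\ge-CB\tau$, while $D(Q_1)\gtrsim\tau$. For the barrier it has $D\ge-B$, while $D(Q_2)\gtrsim1$. Add $Q_1$ or $Q_2$, respectively, with weight $1$. Lemma 2 gives $\Gamma\gtrsim n\tau/B$. Either measure also works for the zero bonus. ∎

### A.3 Proof of Theorem 1

We build several decoys that share a nearly optimal solution of (3). Each decoy also has a small error of its own. At any given time, the noise is very likely to favor one of these errors, which keeps the teacher dominated.

**The instance.** For a small absolute constant $c_0$, set
$$\theta=c_0/B^2,\quad m=\lceil B\sqrt{n/\theta}\rceil,\quad n_0=48m,\quad d=\lceil21\log n\rceil,\quad \zeta^2=d/(16n).$$
For large $n$ we have $T\le n_0\le n/4$. Let $\omega=\sup\phi-\inf\phi$. Fix a feasible $\nu$ in (3) with $\mathbb E_\nu\kappa\ge\Gamma/(2n)$.

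A query is a list of $T$ independent *types*, one for each position. Each type carries a pair $(p,p^*)$.

1. *Main types.* An atom of $\nu$ has probability $\theta$ times its $\nu$-mass if its $D$ is nonnegative. Otherwise it has probability $\theta/3$ times its $\nu$-mass.
2. *The reserve type* has probability $1/4$. To obtain its pair, cut a pair with $D\ge\omega/2$ into $m$ steps and keep the step with the largest $D$. By Lemma 1, this step has $D\ge\omega/(2m)$ and $v,\kappa\lesssim\theta/n$.
3. *Private types* $j=1,\dots,d$ have probability $1/(2d)$ each, and all carry the same pair. One distribution puts mass $e^\zeta/(1+e^\zeta)$ on token $1$, and the other puts mass $1/(1+e^\zeta)$ there. Each spreads its remaining mass evenly. They are ordered so that $D\ge0$. Then $|\Delta(y)|=\zeta$ for every token.
4. The remaining probability goes to a pair $(p,p)$.

Call the non-private types *ordinary*. Averaging over the type of one position gives
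$$\mathbb E[v;\text{ordinary}]\lesssim\frac\theta n,\qquad \frac{\theta\Gamma}{6n}\le\mathbb E[\kappa;\text{ordinary}]\lesssim\theta\tau.\tag{5}$$

The class consists of the teacher and $d$ decoys. The teacher uses $p^*$ at every position. Decoy $j$ uses $p$ at ordinary positions and at private positions of type $j$, and uses $p^*$ elsewhere.

There is one exception, which we call the *cap*. Once the sum of $\Delta(y_t)^2$ along the response exceeds $1$, all policies are uniform for the rest of that response. Here $\Delta$ is computed from the pair at each position.

**Complexity.** Fix two policies, and let $a_k$ be the sum of their squared log-ratios along rollout $k$. The cap gives $a_k\le1+B^2$. Hence
$$\sum_k\frac{a_k}{1+\sum_{i<k}a_i}\le(2+B^2)\log\big(1+K(1+B^2)\big).$$
Summing over at most $N^2\lesssim B^2$ pairs of policies gives $d_E\lesssim B^5$.

**Regret of a decoy.** By (5) and Markov's inequality, a decoy's rollout reaches the cap with probability at most $T(\zeta^2+C\theta/n)\le1/2$. The type at position $t$ is independent of whether the cap was reached earlier. So every decoy has reverse KL at least
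$$T\theta\Gamma/(12n)=\theta\Gamma/(12K).\tag{6}$$

**A good event.** For each of the $n$ positions, draw in advance a type and an independent noise variable $\xi$. If the type is ordinary, also draw a token $Y\sim p$. In this step, $t$ counts positions across all rollouts. Let $V_t$ be the sum of $\Delta(Y)^2$ over the ordinary positions up to $t$. Let $\mathcal E$ be the event that the following hold for every $t\in[n_0,n]$.

- **(E1)** The first $t$ positions include at least $t/8$ reserve positions. The number $n_j(t)$ of private positions of each type $j$ lies in $[t/(4d),t/d]$.
- **(E2)** The sum of $D$ over the main positions up to $t$ is at least $-3\omega$.
- **(E3)** $V_t\le C\theta t/n$, and $|\sum\Delta(Y)\xi|\le2\sqrt{V_t\log n}$, where the sum is over the ordinary positions up to $t$.
- **(E4)** For some $j$, the sum of $\xi$ over the positions of private type $j$ up to $t$ is at least $\sqrt{n_j(t)}/2$.

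Chernoff bounds show that (E1) fails with probability $o(1)$, since $n_0\ge\sqrt n$.

For (E2) we may assume $\omega>0$. Let $X=D/\omega$ at main positions and $X=0$ elsewhere. Then $|X|\le1$ and $\mathbb EX_+\ge3\,\mathbb EX_-$. Convexity gives
$$\mathbb Ee^{-X}\le1-(1-e^{-1})\mathbb EX_++(e-1)\mathbb EX_-\le1.$$
By Ville's inequality, (E2) fails with probability at most $e^{-3}$.

The averages $V_t/t$ form a nonnegative reverse martingale. By Doob's inequality and (5), the first part of (E3) fails with probability at most $1/20$ for a suitable $C$. Conditioning on the types and tokens, a sub-Gaussian union bound shows that the second part fails with probability at most $2/n$.

For (E4), condition on the types and fix $t$. The $d$ sums are independent and symmetric, and the fourth moment of each is at most three times its squared variance. By Paley–Zygmund, each meets its threshold with probability at least $3/32$. So (E4) fails with probability at most $n(29/32)^d\le1/n$.

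Altogether, $\mathbb P(\mathcal E)\ge3/4$.

**The teacher stays dominated.** Call the first $\lceil n_0/T\rceil$ rounds *early*. They contain at most $2n_0\le n/2$ tokens. Define a *modified run* of the learner as follows.

- At an uncapped ordinary position, use the token $Y$ whenever the round is early or the learner plays a decoy.
- Draw every other token from the learner's policy.
- Use the noise $\operatorname{sign}(\Delta(y))\,\xi$ at private positions, and $\xi$ elsewhere. By symmetry, the noise has the correct conditional law.

The modified run differs in law from the true run only at ordinary positions of early rounds. By the chain rule and (5), its KL divergence from the true run is at most $Cn_0\theta\tau\lesssim\sqrt{c_0}$. By Pinsker's inequality, the total variation distance is at most $1/4$ for small $c_0$.

We claim that on $\mathcal E$ the modified run plays a decoy in every round that is not early. Suppose $t=kT\ge n_0$ and the claim holds through round $k$. Since $V_n+T\zeta^2\le1$, no cap has been reached, and all ordinary tokens so far are the ones drawn in advance.

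By (E1) and (E2), every decoy $\pi$ satisfies
$$G_k(\pi)-G_k(\pi^*)\ge\frac t8\cdot\frac\omega{2m}-3\omega\ge0.$$
By (E3), the ordinary positions contribute at most
$$V_t+4\sqrt{V_t\log n}\le C\sqrt{c_0t/n}$$
to $L_k(\pi)-L_k(\pi^*)$. Take the decoy $j$ given by (E4), and put $V'=\zeta^2n_j(t)\in[t/(64n),1/16]$. Its private positions contribute
$$V'-2\zeta\sum\xi\le V'-\sqrt{V'}\le-\tfrac3{32}\sqrt{t/n}.$$
For small $c_0$ the total is negative. This decoy dominates the teacher, which proves the claim for round $k+1$.

Consequently, with probability at least $1/2$, the true run plays decoys in at least $K/2$ rounds. By (6), its regret is then at least $\theta\Gamma/24$.

Finally, with Rademacher noise, every stored residual of every policy in the modified run is at most $2$ in absolute value on $\mathcal E$. The Huber and squared losses then coincide, so the same proof applies. ∎

### A.4 A Dual Certificate

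**Lemma 3.** There is $\alpha_*\ge0$ such that every pair satisfies
$$\alpha_*D+\kappa/\Gamma\le v+1/n,\tag{7}$$
$$\alpha_*|D|\lesssim Bh\tau+1/n,\tag{8}$$
$$\alpha_*D+h^2/(14\Gamma)\le CB^2X,\qquad\text{where }X=h^4+\tau\sqrt v+1/n.\tag{9}$$

*Proof of (7).* Let $F=v+1/n-\kappa/\Gamma$. Lemma 2 gives $F\ge0$ whenever $D\ge0$. Set $\alpha_*=\inf_{D>0}F/D$, or $\alpha_*=0$ if $\phi$ is constant. Then (7) holds when $D\ge0$.

For two pairs with $D_1>0>D_2$, Lemma 2 with weights $1/D_1$ and $1/|D_2|$ gives $F_1/D_1+F_2/|D_2|\ge0$. Taking the infimum over the first pair gives $F_2\ge\alpha_*D_2$.

*Proof of (8).* Summing (7) along the path of Lemma 1(iii) gives $\alpha_*D\le25B^2h^2/m+m/n$. Take $m=\max\{1,\lceil Bh\sqrt n\rceil\}$, and repeat with $p$ and $p^*$ exchanged.

*Proof of (9).* Theorem 3(a) gives $1/\Gamma\lesssim B^2n^{-1/3}$. Also,
$$h^2n^{-1/3}=(h^4)^{1/3}(h\tau)^{2/3}\le h^4+h\tau.$$
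By (8), the left side of (9) is thus at most $CB^2(h^4+h\tau+1/n)$. This suffices if $u\le v$, since then $h^2\le2v$. It also suffices if $u\ge1/2$, since then $h^2\ge1/14$.

Suppose $v<u<1/2$. Define $\tilde p=\rho$ on $M$ and $\tilde p=p^*(1-|M|\rho)/(1-u)$ outside $M$. The scaling factor lies in $[1,e^{2u}]$, so $\tilde p\in\mathcal P$. Using $\rho\le p\le p^*$ on $M$ and Lemma 1,
$$v(\tilde p,p^*)\le1/n+4u^2\lesssim1/n+h^4,\qquad \kappa(\tilde p,p^*)\ge u/7\ge h^2/14.$$

Next we compare $p$ with $\tilde p$. On $M$ we have $(\sqrt p-\sqrt\rho)^2\le p\Delta^2$. Outside $M$ we have $(\sqrt p-\sqrt{p^*})^2\le p\Delta^2$ and
$$\sum_{M^c}(\sqrt{p^*}-\sqrt{\tilde p})^2\le(1-\sqrt{1-u})^2\le u^2\le49v.$$
Hence $h(p,\tilde p)\lesssim\sqrt v$. Write $D(p,p^*)=D(p,\tilde p)+D(\tilde p,p^*)$. Applying (8) to the first term and (7) to the second proves (9). ∎

### A.5 Proof of Theorem 2

**Notation.** For a policy $\pi$, regard $\kappa,v,h,D,X$ as functions of the prefix $x$, through the pair $(\pi(\cdot|x),\pi^*(\cdot|x))$. Let $f_\pm=(\alpha_*D)_\pm$. By (8), $0\le f_\pm\lesssim B\tau$. For a function $f$ of the prefix, write
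$$\langle f\rangle_j=\mathbb E_{\pi_j}\sum_tf(x_t),\qquad \Sigma_kf=\sum_{i\le k,t}f(x_{i,t}).$$
Let $S_k(\pi)$ be the sum of $\log^2(\pi/\pi^*)$ over the tokens of the first $k$ rollouts. Let
$$\bar v_k=\mathbb E_{\pi_k}\sum_t\log^2\frac{\pi_k(y_t|x_t)}{\pi^*(y_t|x_t)},\qquad b_k=\mathbb E_{\pi_k}\sum_t\min\{1,U_{k-1}(x_t,y_t)^2\}.$$
Both expectations are over a fresh rollout, given the past. The chain rule and Lemma 1(i) give $R_k\le\sqrt{T\bar v_k}$.

**Concentration.** We use two standard exponential supermartingale bounds, as in Li et al. (2026, Appendix C). First, except with probability $NKe^{-\iota}$,
$$L_k(\pi)-L_k(\pi^*)\ge S_k(\pi)/2-4\iota\quad\text{for all }k\le K,\ \pi\in\Pi.\tag{10}$$
Second, consider a sum of adapted variables in $[0,H]$ and the sum of their conditional means. Each is at most twice the other plus $2H\iota$, except with probability $2e^{-\iota}$.

Apply the second bound, for every $k\le K$, to the per-rollout sums of $f_+$, $f_-$ and $\log^2(\pi/\pi^*)$ for each $\pi$. Apply it also to the per-rollout sums of $\min\{1,U_{k-1}^2\}$, with $H=d_E$. The total failure probability is at most $\delta$, and we work on the complement.

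The definitions of $U_k$ and $d_E$ now give, for $k\ge0$,
$$\bar v_{k+1}\le\big(B^2+1+S_k(\pi_{k+1})\big)b_{k+1},\qquad \sum_kb_k\le4d_E\iota.\tag{11}$$

**Change of measure.** For any two laws, $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise (cf. Foster et al., 2021). The rollout laws of $\pi_i$ and $\pi_j$ have squared Hellinger distance at most $2R_i+2R_j$. Thus, for $0\le f\le H$,
$$\langle f\rangle_i\lesssim\langle f\rangle_j+TH(R_i+R_j).\tag{12}$$
Combining (12) with concentration gives, for $f=f_\pm$ and every $j$,
$$\Sigma_kf\lesssim k\langle f\rangle_j+E_{k,j},\qquad k\langle f\rangle_j\lesssim\Sigma_kf+E_{k,j},\tag{13}$$
where $E_{k,j}=BT\tau\,(\mathrm{Regret}(k)+kR_j+\iota)$.

**Part (a).** By (10), $\pi^*\in\mathcal C_k$, and every $\pi\in\mathcal C_k$ has $S_k(\pi)\le16\iota$. Then (11) gives $\sum_k\bar v_k\lesssim W$. Therefore $\mathrm{Regret}(K)\le\sum_k\sqrt{T\bar v_k}\lesssim\sqrt{nW}$.

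**Part (b).** Take $\pi=\pi_{k+1}$. Since $\pi^*\in\mathcal C_k$, rule (2) gives $\Sigma_kf_-\le\Sigma_kf_+$. By (13),
$$\langle f_-\rangle_{k+1}\lesssim\langle f_+\rangle_{k+1}+E_{k,k+1}/k.$$
Inequality (7) gives both $f_+\le v+1/n$ and $\kappa/\Gamma\le v+1/n+f_-$. Hence
$$R_{k+1}/\Gamma\lesssim\bar v_{k+1}+1/K+E_{k,k+1}/k.$$
For the first round, (7) and (8) give $R_1/\Gamma\lesssim\bar v_1+B$. Summing over rounds,
$$\mathrm{Regret}(K)\lesssim\Gamma\log(eK)\big(W+BT\tau\,\mathrm{Regret}(K)\big).$$
For the first claim, substitute part (a) on the right and use $B\le\sqrt W$. For the second claim, absorb the last term into the left side.

**Part (c).** Use the weight $\alpha=\vartheta\alpha_*$, where $\vartheta=c_1\Lambda^{-8}$ and $c_1$ is a small absolute constant. The penalized minimizer may lie outside $\mathcal C_k$, so we first control its squared error. Define
$$z=\max\Big\{1,\ \max_{k\le K}\frac1{\sqrt k}\sum_{i\le k}\sqrt{\bar v_i}\Big\}.$$
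Fix $1\le k<K$. Put $\pi=\pi_{k+1}$, $S=S_k(\pi)$ and $a_k=\sqrt{k\bar v_{k+1}}$. Optimality in (1), together with (10), gives
$$S/2+\vartheta\,\Sigma_kf_-\le4\iota+\vartheta\,\Sigma_kf_+.\tag{14}$$

*Step 1: a reference round.* Let $s_i=\mathbb E_{\pi_i}\sum_t\log^2(\pi/\pi^*)$. Concentration gives $\sum_{i\le k}s_i\lesssim S+TB^2\iota$. By Markov's inequality, there is $j\le k$ at which each of $s_j$, $\sqrt{\bar v_j}$ and $R_j$ is at most four times its average over the first $k$ rounds. Lemma 1(iv) with $p'=\pi_j(\cdot|x)$ then gives
$$k\langle h^4\rangle_j\lesssim S+\Lambda^4z^2.\tag{15}$$
Since $R_i\le\sqrt{T\bar v_i}$ and $kT\le n$, we have $\tau\,\mathrm{Regret}(k)\le z$, $\tau kR_j\le4z$ and $\tau kR_{k+1}\le a_k$. In particular, $E_{k,j}\lesssim\Lambda^3z$.

Cauchy–Schwarz gives $k\langle\tau\sqrt v\rangle_{k+1}\le a_k$. Applying (12) to $\tau\sqrt v\le B\tau$ gives $k\langle\tau\sqrt v\rangle_j\lesssim\Lambda^2(z+a_k)$. Therefore
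$$k\langle X\rangle_j\lesssim S+\Lambda^4z^2+\Lambda^2a_k.\tag{16}$$

*Step 2: the squared error.* By (9), $f_+\lesssim B^2X$. By (8) and $h\tau\le h^4+n^{-2/3}$, also $f_+\lesssim B(h^4+n^{-2/3})$. Using (13), (15) and (16), we obtain two bounds:
$$\Sigma_kf_+\lesssim\Lambda^2S+\Lambda^6z^2+\Lambda^4a_k,\qquad \Sigma_kf_+\lesssim\Lambda S+\Lambda^5z^2+\Lambda n^{1/3}.\tag{17}$$
Insert each into (14) and absorb the term in $S$. With implied constants that do not depend on $c_1$,
$$S\lesssim\Lambda+c_1\Lambda^{-2}z^2+\min\{\Lambda^{-4}a_k,\ n^{1/3}\}.\tag{18}$$
Substitute the first option of the minimum into (11), and solve the resulting quadratic inequality:
$$\sqrt{\bar v_{k+1}}\lesssim\sqrt{(\Lambda^2+c_1\Lambda^{-2}z^2)\,b_{k+1}}+\Lambda^{-4}\sqrt k\,b_{k+1}.$$
This also holds for $k=0$. Sum it over any initial segment of rounds, using Cauchy–Schwarz and $\sum_kb_k\le4\Lambda^2$. The result is $z\lesssim\Lambda^2+\sqrt{c_1}\,z$. Fixing $c_1$ small enough gives $z\lesssim\Lambda^2$.

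The second option in (18), with (11) and Theorem 3(a), now gives
$$\sum_k\bar v_k\lesssim\Lambda^4n^{1/3}\lesssim\Lambda^6\Gamma.\tag{19}$$

*Step 3: the regret.* By (18), $S\lesssim\Lambda^2+a_k$. Then (14) and (17) give $\Sigma_kf_-\lesssim\Lambda^{10}+\Lambda^4a_k$. Inequality (9) gives $h^2/\Gamma\lesssim B^2X+f_-$. By (13) and (16),
$$k\langle h^2\rangle_j\lesssim\Gamma(\Lambda^{10}+\Lambda^4a_k).$$

Let $\eta=c_2/\Lambda^2$ for a small absolute constant $c_2$. Lemma 1 gives $\kappa\le v+7h^2$ and $h^4\le v$, so $\kappa\lesssim v/\eta+\min\{h^2,\eta\}$. Apply (12) to the last term and recall that $R_j\le4\,\mathrm{Regret}(K)/k$:
$$R_{k+1}\lesssim\frac{\bar v_{k+1}}\eta+\frac{\Gamma(\Lambda^{10}+\Lambda^4a_k)}k+T\eta\Big(R_{k+1}+\frac{\mathrm{Regret}(K)}k\Big).$$
Grouping the rounds into dyadic blocks gives $\sum_ka_k/k\lesssim z\log(eK)\lesssim\Lambda^3$. We also have $T\eta\log(eK)\le c_2$ and $R_1\le TB\lesssim\Lambda^4\Gamma$. Summing over $k$ and using (19),
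$$\mathrm{Regret}(K)\lesssim c_2^{-1}\Lambda^8\Gamma+\Lambda^{11}\Gamma+c_2\,\mathrm{Regret}(K).$$
Choosing $c_2$ small enough proves part (c). ∎
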